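# A Short Proof of the Contraction, Robustness, and Path-Following Theorems for Secant Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakoubsohn obtained contraction and robust α theorems for the Regula Falsi and secant maps, and a complexity bound for following a regular curve of the Newton homotopy by secant steps. We derive these results, with their original constants, from a Taylor estimate and a one-line identity. The path-following theorem is proved by a single induction, and one of its hypotheses is removed. Its printed statement uses different radii in the hypothesis and in the iteration. We prove it whenever the two radii agree, which implies the printed statement for γ ≥ 1. An example shows that the printed statement fails for small γ.

*Key Words:* secant map; Regula Falsi; approximate zero; α-theory; contraction; homotopy method; complexity.

## 1. INTRODUCTION

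Consider an analytic map $f\colon E\to F$ between real or complex Banach spaces. At a point $x$ where $Df(x)$ is invertible, Smale's invariants are

$$\beta(f,x)=\|Df(x)^{-1}f(x)\|,\qquad \gamma(f,x)=\sup_{k\ge2}\Big\|\frac{Df(x)^{-1}D^kf(x)}{k!}\Big\|^{1/(k-1)},$$

and $\alpha(f,x)=\beta(f,x)\gamma(f,x)$. We leave aside affine maps, so that $\gamma(f,x)>0$. All balls $B(x,r)$ are closed. Put

$$\psi(u)=1-4u+2u^2,\qquad p(u)=(1-u)\psi(u),\qquad \kappa(u)=\frac{(1-u)^2}{\psi(u)}.$$

For $0\le u<u_*:=1-\sqrt2/2$ we have $0<p(u)\le\psi(u)\le1\le\kappa(u)$.

A point $x$ is an *approximate zero* of $f$ with associated zero $\zeta$ if its iterates under the Newton map $N_f(x)=x-Df(x)^{-1}f(x)$ are defined and satisfy $\|N_f^k(x)-\zeta\|\le2^{1-2^k}\|x-\zeta\|$ for all $k\ge0$. We quote only one result of α-theory.

**GAMMA THEOREM** [1, p. 156]. *If $f(\zeta)=0$, $Df(\zeta)$ is invertible, and $\gamma(f,\zeta)\|x-\zeta\|\le(3-\sqrt7)/2$, then $x$ is an approximate zero of $f$ with associated zero $\zeta$.*

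Secant methods replace the derivative by the divided difference

$$[y,x]f=\int_0^1Df(x+t(y-x))\,dt.$$

Termwise integration gives the series $\sum_{k\ge1}D^kf(x)(y-x)^{k-1}/k!$ used in [5, 6]. This operator is symmetric in $x$ and $y$, and $f(y)-f(x)=([y,x]f)(y-x)$. When it is invertible, the secant and Regula Falsi maps are given by

$$S_f(y,x)=x-([y,x]f)^{-1}f(x),\qquad R_{f,x}(y)=S_f(y,x).$$

Note that $S_f(y,x)=S_f(x,y)$ and $S_f(x,x)=N_f(x)$.

Building on [5], Yakoubsohn [6] carried the contraction, robustness, and path-following results of [1, Chap. 8] over to these maps. Our purpose is to simplify his proofs. The five theorems below are his, and we keep his numbering. We write out the restrictions, tacit in [6], that keep the denominators positive.

In the first four theorems $Df(x_0)$ is invertible, $u>0$, and $B=B(x_0,u/\gamma(f,x_0))$.

**THEOREM 1.1 (RF-Contraction).** *Let $a=\alpha(f,x_0)$. Suppose that*

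$$u<\frac13,\qquad \frac{1-u}{1-2u}\,a\le u,\qquad c:=\frac{(1-u)\,a}{(1-2u)^2(1-3u)}<1.\tag{1.1}$$

*Then $R_{f,x_0}$ maps $B$ into itself with contraction constant $c$, and $f$ has exactly one root in $B$.*

Both robustness theorems use the following conditions on $u$, $a$, $c$:

$$c<\frac12,\qquad s:=\frac a{1-c}<u_*,\qquad \frac{u+s}{p(s)}\le\frac{3-\sqrt7}2,\qquad 2c\le p(s).\tag{1.2}$$

**THEOREM 1.2 (RF-Robustness).** *Suppose that $u,a,c$ satisfy (1.1) and (1.2), and that $\alpha(f,x_0)\le a$. Then $f$ has a root $\zeta$ with*

$$B\subset B\Big(\zeta,\frac{3-\sqrt7}{2\gamma(f,\zeta)}\Big),\tag{1.3}$$

*and $R_{f,x_0}$ maps $B$ into $B(\zeta,u/\gamma(f,\zeta))$ with contraction constant at most $1/2$.*

We give $E\times E$ the maximum norm.

**THEOREM 1.3 (S-Contraction).** *Let $a=\alpha(f,x_0)$. Suppose that*

$$\begin{gathered}p(u)>4u,\qquad \frac{(1-u)^2a+u^2(3-2u)}{\psi(u)}\le u,\\ c:=\frac{2(a+u)(1-u)^2}{(p(u)-4u)^2}+\frac{2u}{p(u)-4u}<1.\end{gathered}\tag{1.4}$$

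*Then $S_f$ maps $B\times B$ into $B$ with contraction constant $c$, and $f$ has exactly one root in $B$.*

**THEOREM 1.4 (S-Robustness).** *Suppose that $u,a,c$ satisfy (1.4) and (1.2), and that $\alpha(f,x_0)\le a$. Then $f$ has a root $\zeta$ satisfying (1.3), and $S_f$ maps $B\times B$ into $B(\zeta,u/\gamma(f,\zeta))$ with contraction constant at most $1/2$.*

The main result concerns the homotopy $h_t(x)=f(x)-tf(x_0)$. Let $\zeta(t)$, $0\le t\le1$, be a continuous curve such that $\zeta(1)=x_0$, $h_t(\zeta(t))=0$, and $Df(\zeta(t))$ is invertible. Define

$$\gamma=\max_t\gamma(f,\zeta(t)),\qquad \beta=\max\Big(1,\max_t\|Df(\zeta(t))^{-1}f(x_0)\|\Big),\qquad\alpha=\beta\gamma.$$

For $0<u<u_*$ and $r\ge0$ set

$$M=1-\frac{u(1-2u)}{\alpha(1-u)},\qquad w=\frac{3u}{p(u)},\qquad \rho=\frac{\gamma r}{p(u)},$$

$$T(u,r)=\kappa(w)\Big(\frac\rho{1-\rho}+\frac w{1-w}\Big)\frac{1-\rho}{1-2\rho}.$$

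These are the quantities $M$ and $T$ of [6].

**THEOREM 1.5 (Path-Following).** *Suppose that $w<u_*$, $\rho<1/2$, and $T(u,r)\le M/2$. Put $t_i=M^i$, $f_i=h_{t_i}$, and $\zeta_i=\zeta(t_i)$. For any choice of points $y_i\in B(x_i,r)$, the sequence $x_{i+1}=S_{f_{i+1}}(y_i,x_i)$ is well defined and has the following properties.*

(1) *Each $x_i$ is an approximate zero of $f_i$ with associated zero $\zeta_i$.*

(2) *$\beta(f,x_i)\le2\beta M^i$ for all $i\ge0$.*

(3) *For every $\varepsilon>0$, we have $\beta(f,x_k)\le\varepsilon$ as soon as*

$$k>\Big(1+\frac{\alpha(1-u)}{u(1-2u)}\Big)\Big(\ln\beta+\ln\frac1\varepsilon+1\Big).$$

In [6] there is a further parameter $\lambda\ge0$, a radius $r_\lambda=2\lambda(\lambda+\sqrt7)/(2\lambda+\sqrt7-1)$, and a hypothesis $u\le(3-\sqrt7)/4-\lambda/2$. We need none of them.

One point in the printed statement requires correction. It assumes $T(u,r_\lambda)\le M/2$ but allows $y_i\in B(x_i,r_\lambda/\gamma)$, whereas the proof of [6, Lemma 5.2] uses $\|y_i-x_i\|\le r_\lambda$. Theorem 1.5 contains both consistent readings, $r=r_\lambda$ and $r=r_\lambda/\gamma$. It also contains the literal statement when $\gamma\ge1$. For small $\gamma$ the literal statement is false, as Section 6 shows.

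The proof of Theorem 1.5 in [6] combines a convergence theorem imported from [5], an estimate for the residual after a secant step, and two inductions, one for distances and one for residuals. Our observation is that $T$ directly bounds the factor by which a secant step shrinks the *distance to the root*. One induction on distances then gives everything, without the imported theorem or the residual estimate. The same identity proves the contraction theorems by moving one interpolation node at a time. This replaces the four-point estimates, the bound on $DS_f$, and the two-variable fixed point lemma of [6].

The ingredients are classical. Lemma 2.1 consists of standard estimates from [1, Chap. 8] and [5, 6], which we reprove. Identities such as Lemma 2.2 and Lipschitz bounds for divided differences are usual tools for the secant method; see [3, 4]. Bounding the speed of the solution curve is common in path-following; see [2]. The deduction of robustness from contraction is that of [1, 6]. The quantity $\beta(t_i-t_{i+1})$ in our induction appears in [6] as a bound for residuals.

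## 2. POINT ESTIMATES

We use the Neumann series in this form: if $\|L-I\|\le\theta<1$, then $L$ is invertible and $\|L^{-1}\|\le1/(1-\theta)$.

**LEMMA 2.1.** *Let $Df(x)$ be invertible, $g=\gamma(f,x)$, and $g\|y-x\|\le v<1$.*

(1) *We have $\|Df(x)^{-1}Df(y)-I\|\le(1-v)^{-2}-1$ and, for $k\ge2$,*

$$\frac{\|Df(x)^{-1}D^kf(y)\|}{k!}\le\frac{g^{k-1}}{(1-v)^{k+1}}.$$

(2) *We have $\|Df(x)^{-1}[y,x]f-I\|\le v/(1-v)$. If $v<1/2$, then $[y,x]f$ is invertible and $\|([y,x]f)^{-1}Df(x)\|\le(1-v)/(1-2v)$.*

(3) *If $v<u_*$, then $Df(y)$ is invertible, $\|Df(y)^{-1}Df(x)\|\le\kappa(v)$, and $\gamma(f,y)\le g/p(v)$.*

*Proof.* Expand $Df(x)^{-1}D^kf(y)/k!$ in its Taylor series at $x$. The term of degree $j$ has norm at most $g^{k-1}\binom{k+j}{k}v^j$, and $\sum_{j\ge0}\binom{k+j}{k}v^j=(1-v)^{-k-1}$. For $k=1$ the constant term is $I$. This proves (1).

Integrating along the segment from $x$ to $y$ gives the first bound in (2), because $\int_0^1(1-tv)^{-2}dt-1=v/(1-v)$. The bounds for the inverses in (2) and (3) come from the Neumann series, since $2-(1-v)^{-2}=1/\kappa(v)$. Finally, for $k\ge2$,

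$$\frac{\|Df(y)^{-1}D^kf(y)\|}{k!}\le\frac{\kappa(v)g^{k-1}}{(1-v)^{k+1}}=\frac1{\psi(v)}\Big(\frac g{1-v}\Big)^{k-1}\le\Big(\frac g{p(v)}\Big)^{k-1}.\qquad∎$$

**LEMMA 2.2.** *Let $A=[y,x]f$ be invertible. If a point $z$ and a linear map $A'$ satisfy $f(x)=A'(x-z)$, then*

$$S_f(y,x)-z=A^{-1}(A-A')(x-z).$$

*Proof.* Both sides equal $x-z-A^{-1}f(x)$. ∎

The lemma applies when $z=S_f(y',x)$ and $A'=[y',x]f$. It also applies when $z$ is a root of $f$ and $A'=[z,x]f$.

## 3. CONTRACTION AND ROBUSTNESS FOR THE MAP $R_f$

In this section and the next we replace $f$ by $z\mapsto g\,Df(x_0)^{-1}f(x_0+z/g)$, where $g=\gamma(f,x_0)$. The statements are invariant under this change, so we may assume

$$x_0=0,\qquad Df(0)=I,\qquad\gamma(f,0)=1,\qquad\|f(0)\|\le a,\qquad B=B(0,u).$$

We prove Theorems 1.1 and 1.3 assuming only $\alpha(f,x_0)\le a$, so that they apply directly in Theorems 1.2 and 1.4.

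For $u<1$, Lemma 2.1(1) gives $\|D^2f\|\le2/(1-u)^3$ on $B$. Hence, for $x,y,y'\in B$,

$$\|[y,x]f-[y',x]f\|\le\int_0^1\frac{2t\,\|y-y'\|}{(1-u)^3}\,dt=\frac{\|y-y'\|}{(1-u)^3}.\tag{3.1}$$

*Proof of Theorem 1.1.* Write $R=R_{f,0}$ and $K=(1-u)/(1-2u)$. For $y\in B$, Lemma 2.1(2) gives $\|([y,0]f)^{-1}\|\le K$, so $\|R(y)\|\le Ka\le u$. Lemma 2.2 with $x=0$ and $z=R(y')$, together with (3.1), yields

$$\|R(y)-R(y')\|\le K\,\frac{\|y-y'\|}{(1-u)^3}\,Ka=\frac{a\,\|y-y'\|}{(1-u)(1-2u)^2}\le c\,\|y-y'\|,$$

because $1-3u\le(1-u)^2$. Since $R(y)=y-([y,0]f)^{-1}f(y)$, the fixed points of $R$ in $B$ are the roots of $f$ in $B$. Banach's fixed point theorem shows that there is exactly one. ∎

*Proof of Theorem 1.2.* Let $\zeta$ be the root in $B$. Since $R(\zeta)=\zeta$ and $R(0)=-f(0)$, we have $\|\zeta\|\le c\|\zeta\|+a$, that is, $\|\zeta\|\le s$. Lemma 2.1(3) gives $\gamma(f,\zeta)\le1/p(s)$. For $y\in B$, condition (1.2) now gives

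$$\gamma(f,\zeta)\|y-\zeta\|\le\frac{u+s}{p(s)}\le\frac{3-\sqrt7}2,\qquad \gamma(f,\zeta)\|R(y)-\zeta\|\le\frac{2cu}{p(s)}\le u.$$

The contraction constant is $c<1/2$. ∎

## 4. CONTRACTION AND ROBUSTNESS FOR THE MAP $S_f$

*Proof of Theorem 1.3.* The polynomial $p(u)-4u=1-9u+6u^2-2u^3$ is decreasing and is negative at $1/8$, so $u<1/8$. Let $x,y\in B$ and $A=[y,x]f$. As $A$ is an average of values of $Df$ on $B$, Lemma 2.1(1) gives $\|A-I\|\le(1-u)^{-2}-1$. Thus $A$ is invertible and $\|A^{-1}\|\le\kappa(u)$.

From $f(x)=f(0)+([0,x]f)x$ we get $A\,S_f(y,x)=(A-[0,x]f)x-f(0)$. By (3.1), the inequality $1/(1-u)\le3-2u$, and (1.4),

$$\|S_f(y,x)\|\le\kappa(u)\Big(\frac{u^2}{(1-u)^3}+a\Big)\le\frac{(1-u)^2a+u^2(3-2u)}{\psi(u)}\le u.$$

So $S_f$ maps $B\times B$ into $B$. For $y'\in B$, apply Lemma 2.2 with $z=S_f(y',x)$. Since $\|x-z\|\le2u$, (3.1) gives

$$\|S_f(y,x)-S_f(y',x)\|\le\kappa(u)\,\frac{\|y-y'\|}{(1-u)^3}\,2u=\frac{2u}{p(u)}\|y-y'\|.$$

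By symmetry the same holds in the second argument, so $S_f$ has Lipschitz constant $4u/p(u)$. This is at most $c$. Indeed $0<p(u)-4u\le p(u)\le(1-u)^2$, so each of the two terms of $c$ is at least $2u/p(u)$.

In particular $N_f(x)=S_f(x,x)$ is a contraction of $B$. Its unique fixed point is the unique root of $f$ in $B$. ∎

*Proof of Theorem 1.4.* The root $\zeta\in B$ satisfies $S_f(\zeta,\zeta)=\zeta$, and $S_f(0,0)=-f(0)$. Hence $\|\zeta\|\le s$, and $\|S_f(y,x)-\zeta\|\le2cu$ on $B\times B$. The two inequalities in the proof of Theorem 1.2 follow, with $S_f(y,x)$ in place of $R(y)$. ∎

## 5. PATH-FOLLOWING WITH THE SECANT MAP

We drop the normalization of Section 3. This section uses only Section 2 and the Gamma Theorem. Each $f_i$ differs from $f$ by a constant, so it has the same derivatives, divided differences, and invariant $\gamma(f,\cdot)$.

*Proof of Theorem 1.5.* Since $3u\le w\le T(u,r)\le M/2$, we have

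$$0<6u\le M<1.\tag{5.1}$$

Put $\delta_i=\beta(t_i-t_{i+1})=\beta(1-M)M^i$. Then $\delta_{i+1}=M\delta_i$ and $\gamma\delta_i\le\alpha(1-M)\le u$. By the inverse function theorem, the curve is $C^1$ with $\zeta'(t)=Df(\zeta(t))^{-1}f(x_0)$. Its speed is at most $\beta$, so $\|\zeta_i-\zeta_{i+1}\|\le\delta_i$.

We show by induction that $x_i$ is defined and

$$\|x_i-\zeta_i\|\le\delta_i.\tag{5.2}$$

For $i=0$ we have $x_0=\zeta_0$. Assume (5.2) for $i$. Then $\gamma\|x_i-\zeta_i\|\le u$, so by Lemma 2.1(3) the operator $D=Df(x_i)$ is invertible and $\gamma(f,x_i)\le\gamma/p(u)$. Since $\|x_i-\zeta_{i+1}\|\le2\delta_i$, it follows that

$$\gamma(f,x_i)\|y_i-x_i\|\le\rho,\qquad\gamma(f,x_i)\|\zeta_{i+1}-x_i\|\le w.$$

Let $A=[y_i,x_i]f$ and $A'=[\zeta_{i+1},x_i]f$. By Lemma 2.1(2) at $x_i$, the operator $A$ is invertible, so $x_{i+1}$ is defined. The same lemma gives

$$\begin{aligned}\|A^{-1}(A-A')\|&\le\|A^{-1}D\|\,\big(\|D^{-1}A-I\|+\|D^{-1}A'-I\|\big)\\&\le\frac{1-\rho}{1-2\rho}\Big(\frac\rho{1-\rho}+\frac w{1-w}\Big)\le T(u,r)\le\frac M2.\end{aligned}$$

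Lemma 2.2, applied to $f_{i+1}$ and its root $\zeta_{i+1}$, yields $\|x_{i+1}-\zeta_{i+1}\|\le\frac M2\cdot2\delta_i=\delta_{i+1}$. This proves (5.2).

(1) By (5.1) and (5.2), $\gamma(f_i,\zeta_i)\|x_i-\zeta_i\|\le u<1/6<(3-\sqrt7)/2$. The Gamma Theorem applies.

(2) We have $f(x_i)=t_if(x_0)+([x_i,\zeta_i]f)(x_i-\zeta_i)$. Parts (2) and (3) of Lemma 2.1 at $\zeta_i$, with $v=u$, give

$$\beta(f,x_i)\le\kappa(u)\Big(\beta M^i+\frac{\delta_i}{1-u}\Big)=\frac{(1-u)(2-M-u)}{\psi(u)}\,\beta M^i.$$

The last fraction is at most $2$, since by (5.1)

$$2\psi(u)-(1-u)(2-M-u)=M(1-u)-5u+3u^2\ge M-6u\ge0.$$

(3) Let $L=\ln(\beta/\varepsilon)+1$. The hypothesis reads $k>\big(1+\frac1{1-M}\big)L$. As $k\ge0$, it implies $k(1-M)\ge L$. Therefore

$$\beta(f,x_k)\le2\beta M^k\le2\beta e^{-k(1-M)}\le2\beta e^{-L}=\frac{2\varepsilon}e<\varepsilon.\qquad∎$$

## 6. A NUMERICAL EXAMPLE

This example is not used in the proofs. It shows that one cannot assume only $T(u,r_\lambda)\le M/2$ while allowing $y_i\in B(x_i,r_\lambda/\gamma)$.

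Take $f(x)=x+bx^2$ on $\mathbb R$, with $b>0$ small, and $x_0=1$. The curve $\zeta(t)$ runs through $[0,1]$, and

$$\gamma=b,\qquad\beta=1+b,\qquad\alpha=b(1+b).$$

Let $\lambda=1/10$, so that $r_\lambda=0.297\ldots>1/4$. Let $u$ be the small positive solution of $u(1-2u)/(1-u)=9\alpha/10$, so that $M=1/10$. As $b\to0$, both $u$ and $\gamma r_\lambda$ tend to $0$, and hence so does $T(u,r_\lambda)$. All the printed hypotheses of [6, Theorem 1.5] therefore hold for small $b$.

The point $y_0=1+1/(4b)$ lies in $B(x_0,r_\lambda/\gamma)$, and $[y_0,x_0]f=5/4+2b$. Thus

$$x_1=1-\frac{9(1+b)/10}{5/4+2b}\longrightarrow\frac7{25}\qquad(b\to0).$$

Consequently $\beta(f,x_1)\to7/25$, whereas $2\beta M\to1/5$. Conclusion (2) fails for all sufficiently small $b$.

## REFERENCES

1. L. Blum, F. Cucker, M. Shub, and S. Smale, "Complexity and Real Computation," Springer-Verlag, New York, 1998.
2. J.-P. Dedieu, G. Malajovich, and M. Shub, Adaptive step size selection for homotopy methods to solve polynomial equations, arXiv:1104.2084, 2011.
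3. F. A. Potra, On a modified secant method, *Anal. Numér. Théor. Approx.* **8** (1979), 203–214.
4. F. A. Potra and V. Pták, "Nondiscrete Induction and Iterative Processes," Pitman, Boston, 1984.
5. J.-C. Yakoubsohn, Finding zeros of analytic functions: α-theory for secant type methods, *J. Complexity* **15** (1999), 239–281.
6. J.-C. Yakoubsohn, Contraction, robustness, and numerical path-following using secant maps, *J. Complexity* **16** (2000), 286–310.
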